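# A Sharp Redundancy Threshold for Structured Additive Model Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**—Structured Dimensionality Reduction for Additive Models (SDRAM) feeds an additive model with $r$ convex combinations of $p$ inputs, no two of which share an input. We ask how much redundancy in the inputs these constraints can withstand. For inputs driven by $d$ latent factors, with randomly signed loadings in general position, we find a threshold at $p=rd$ that is sharp as $r$ grows, uniformly in $d$. If $p<rd$, almost no choice of $r$ ridge directions is compatible with the constraints, and up to $p=r(d-1)$ the weights can still be identified. If $p\ge(1+o(1))rd$, then with high probability every additive index model satisfies the constraints and none has identifiable weights. Classical arguments need about $2rd$ inputs for this conclusion. The main step is a packing version of the theorems of Wendel and Cover: any $p$ vectors in general position in $\mathbb R^d$, once randomly signed, typically contain $p/(d+1)-O(\sqrt{p/d})$ disjoint simplices around the origin.

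**Index Terms**—Additive models, identifiability, projection pursuit regression, phase transition, Wendel's theorem, Tverberg partitions.

## 1 INTRODUCTION

Regression problems with many inputs often have few sources of variation. Dozens of sensors, for example, may record different mixtures of the same few signals. Many different weightings of the inputs then give the same predictions, and a fitted weighting can be interpreted only if the model singles it out.

Additive index models (Friedman and Stuetzle, 1981) describe the response as a sum of $r$ univariate functions of linear combinations of the inputs. In SDRAM, Fawzi et al. (2016) require these combinations to be convex and to have disjoint supports, and they prove that the model is identifiable. Redundancy is one of their motivations. However, their theorem, like those of Yuan (2011) and Chen and Samworth (2016), concerns inputs that vary in all $p$ dimensions. Dependent inputs are known to obstruct the interpretation of ordinary additive models (Buja et al., 1989; Zhang et al., 2025). We ask the corresponding quantitative question for SDRAM: *if the inputs span only $d$ dimensions, how large can $p$ be before the constraints stop constraining?*

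For $r=1$ the answer is classical. By Wendel (1962) and Cover (1965), $p$ randomly signed vectors in general position positively span $\mathbb R^d$ with probability

$$1-2^{-(p-1)}\sum_{k=0}^{d-1}\binom{p-1}{k}.\tag{1}$$

The transition is at $p=2d$, so nonnegativity doubles the number of inputs needed. Recent extensions (Tikhomirov, 2023; Kabluchko and Tarasov, 2026) also concern a single convex hull.

For general $r$, the admissible weights form the deleted product of a simplex, which is the configuration space of Tverberg's problem (Tverberg, 1966; Bárány et al., 1981). We need disjoint simplices around a *prescribed* point. Tverberg's theorem and its algorithmic versions (e.g., Dutta and Dutta, 2026) do not let us prescribe it. One can split the inputs into $r$ blocks and apply (1) to each, as in the stochastic Tverberg theorem of De Loera and Hogan (2019). One can also remove simplices greedily while every halfspace remains occupied. Both arguments need about $2rd$ inputs or more. Hypergraph packing theorems (Pippenger and Spencer, 1989) offer a route for fixed $d$, but they treat the edge size as a constant and do not apply when $d\gg r$.

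In this paper, we show that the factor two disappears as $r$ grows, for every $d$ and every configuration of loadings. Sec. 2 states the threshold and its consequences for identifiability. Sec. 3 presents the construction behind it, which recycles the inputs rejected by earlier covariates. Sec. 4 shows that there is already a saving at $r=3$ and gives lower bounds. Sec. 5 concludes, and the proofs are in the appendices.

## 2 MODEL FORMULATION

### 2.1 PRELIMINARIES

Vectors and matrices are in boldface, and $[p]=\{1,\dots,p\}$. Vectors in $\mathbb R^d$ are in *general position* if any $d$ of them are linearly independent. They *positively span* $\mathbb R^d$ if the convex cone they generate is $\mathbb R^d$. A *direction* is a nonzero vector. The letters $C,c$ denote positive absolute constants whose values may change.

### 2.2 STRUCTURED MODELS WITH REDUNDANT INPUTS

An SDRAM is a function $\mu+\sum_{j=1}^r f_j(\mathbf v_j^T\mathbf x)$, where each $f_j$ is continuous, $f_j(0)=0$, and the weights satisfy:

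**(C2)** $\mathbf v_j\ge0$ and $\|\mathbf v_j\|_1=1$ for all $j$;

**(C3)** the supports of $\mathbf v_1,\dots,\mathbf v_r$ are pairwise disjoint.

The labels are those of Fawzi et al. (2016). We work with a single group of inputs, so their group constraint (C1) is inactive.

We model redundancy by

$$\mathbf x=\mathbf A\mathbf z,\qquad \mathbf z\in\mathbb R^d,$$

where the rows of $\mathbf A$ are the *loadings* $\mathbf a_i=\varepsilon_i\mathbf b_i$, $i\in[p]$, and $p\ge d$. Here $\mathbf b_1,\dots,\mathbf b_p$ are arbitrary fixed vectors in general position, and $\varepsilon_1,\dots,\varepsilon_p$ are independent fair signs. The $j$th derived covariate is $(\mathbf A^T\mathbf v_j)^T\mathbf z$.

**Definition 2.1 (Realizability).** *Directions $\mathbf u_1,\dots,\mathbf u_r$, not necessarily distinct, are realizable if there are weights satisfying (C2) and (C3), and scalars $\alpha_j\neq0$, such that $\mathbf A^T\mathbf v_j=\alpha_j\mathbf u_j$ for all $j$.*

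Equivalently, there are disjoint sets $S_j\subseteq[p]$ such that $\mathbf u_j$ or $-\mathbf u_j$ lies in $\operatorname{cone}(\mathbf a_i:i\in S_j)$. In that case every additive index model $\mu+\sum_j h_j(\mathbf u_j^T\mathbf z)$ is an SDRAM, with $f_j(x)=h_j(x/\alpha_j)$.

### 2.3 EXPRESSIVE POWER

Our main result says that almost all inputs can be put to use.

**Theorem 2.2.** *Let $d,r\ge1$ and $t\ge0$.*

*(a) If $p\ge rd+20\sqrt{pd}+t$, then any fixed $r$ directions are realizable with probability at least $1-Ce^{-ct^2/p}$.*

*(b) If $p\ge r(d+1)+20\sqrt{p(d+1)}+t$, then with probability at least $1-Ce^{-ct^2/p}$ the loadings contain $r$ disjoint sets of size $d+1$, each of which positively spans $\mathbb R^d$.*

The relative slack required is $O(r^{-1/2})$, whatever the dimension. The resulting threshold holds for all models simultaneously.

**Theorem 2.3.** *(a) If $p<rd$, then for every choice of signs the realizable $r$-tuples have Lebesgue measure zero.*

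*(b) For each $\eta\in(0,1)$ there are $r_\eta$ and $c_\eta>0$ with the following property. If $d\ge1$, $r\ge r_\eta$ and $p\ge(1+\eta)rd$, then with probability at least $1-e^{-c_\eta rd}$ every $r$-tuple of directions is realizable.*

Above the threshold, SDRAM and unconstrained projection pursuit therefore describe exactly the same functions. Theorem 2.2 is proved in Appendix A and Theorem 2.3 in Appendix B.

### 2.4 PRACTICAL CONSIDERATIONS

**Choice of loadings.** By conditioning, the results cover independent symmetric random loadings that are almost surely in general position, such as Gaussian ones. Some assumption on the signs is necessary, since loadings confined to a narrow cone cannot realize all directions.

**Interpretation of the weights.** The sets in Theorem 2.2(b) are chosen without looking at the response. Each can carry any transfer function, in either orientation. In this regime, a perfect fit is no evidence for a particular grouping of the inputs, or for the sign of their effect.

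**Finite samples.** The vector $\mathbf a_i$ may also list the values of input $i$ on $d$ observations. Realizability then means that the derived covariates take prescribed values on the sample, up to scale.

### 2.5 MODEL IDENTIFIABILITY

**Definition 2.4.** *An SDRAM has identifiable weights if every SDRAM that agrees with it on $\{\mathbf A\mathbf z:\mathbf z\in\mathbb R^d\}$ has the same number of components and, up to a permutation, the same weight vectors.*

**Theorem 2.5.** *(a) Fix any signs, and partition $[p]$ into nonempty sets $S_1,\dots,S_r$ of size at most $d-1$. For almost all convex weights $\mathbf v_j$ supported on $S_j$, and all non-polynomial $f_j$, the SDRAM has identifiable weights.*

*(b) Under the hypotheses of Theorem 2.3(b), with adjusted $r_\eta$ and $c_\eta$, the following holds with probability at least $1-e^{-c_\eta rd}$: no SDRAM with $r$ nonzero derived covariates has identifiable weights.*

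Part (a) applies whenever $r\le p\le r(d-1)$. Disjoint supports thus permit identification when the rank of the inputs is only about $p/r$, and part (b) shows that this is asymptotically the limit. The proof is in Appendix B.

## 3 CONSTRUCTION ALGORITHM

A search for one derived covariate uses $d$ inputs and rejects about $d$ others, which explains the factor two in (1). The rejected inputs are biased, because they all lie on one side of a hyperplane. We arrange for the orientation of this hyperplane to be a fair coin. The biases from $K$ searches then cancel like a random walk, and exactly fair signs can be restored by discarding $O(d\sqrt K)$ inputs.

### 3.1 ONE DERIVED COVARIATE

Let $I\subseteq[p]$ have at least $d$ elements. Suppose that each $i\in I$ has a mark $\omega_i$ in an interval $J_i$, and that all these intervals have the same length. We say that $+\mathbf b_i$ *arrives* at time $\sup J_i-\omega_i$, and that $-\mathbf b_i$ arrives at time $\omega_i-\inf J_i$.

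Call a direction $\mathbf u$ *generic* if it is not in the span of any $d-1$ of the $\mathbf b_i$. Given such a $\mathbf u$, a $d$-set $S\subseteq I$ and $k\in S$, write

$$\mathbf u=\sum_{i\in S}\lambda_i s_i\mathbf b_i,\qquad \lambda_i>0,\quad s_i\in\{-1,1\}.\tag{2}$$

Define $\mathbf y$ by $\mathbf y^T\mathbf u=1$ and $\mathbf y^T\mathbf b_i=0$ for $i\in S\setminus\{k\}$. For $i\in I\setminus S$ put $\sigma_i=\operatorname{sign}(\mathbf y^T\mathbf b_i)$, which is nonzero by general position. The pair $(S,k)$ is *selected at time $\tau$* if

1. $s_k\mathbf b_k$ arrives at time $\tau$;
2. $s_i\mathbf b_i$ arrives before $\tau$ for all $i\in S\setminus\{k\}$;
3. $\sigma_i\mathbf b_i$ arrives after $\tau$ for all $i\in I\setminus S$.

For independent uniform marks, Lemma A.1 shows that almost surely exactly one pair is selected. Its proof identifies $\tau$ as the first time at which $\mathbf u$ enters the cone of arrived vectors, and (2) as a representation minimizing the coefficient of the last arrival. The pair can therefore be found by linear programming.

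### 3.2 RECYCLING THE INPUTS

**Algorithm 1** Realization of generic directions $\mathbf u_1,\dots,\mathbf u_r$

**1.** Set $I=[p]$. Extend the list of directions by repeating $\mathbf u_r$.

**2.** While $n=|I|\ge4d$, run the following *epoch*.

- **2.1** Set $K=\lfloor n/(4d)\rfloor$. For each $i\in I$, set $J_i=(-1,1)$, draw $|\omega_i|$ afresh from the uniform distribution on $(0,1)$, and give $\omega_i$ the sign $\varepsilon_i$.
- **2.2** For $j=1,\dots,K$, take the next direction $\mathbf u$ and a new fair sign $\zeta_j$. Find the pair $(S_j,k_j)$ selected for $\zeta_j\mathbf u$, with its time $\tau_j$ and signs $\sigma_{ji}$. Remove $S_j$ from $I$. Shorten each remaining $J_i$ by $\tau_j$, at its right end if $\sigma_{ji}=1$ and at its left end otherwise.
- **2.3** If $T=\tau_1+\dots+\tau_K\ge1$, discard all $n$ inputs and stop. Otherwise output $S_1,\dots,S_K$, and discard from $I$ every $i$ with $-\omega_i\notin J_i$.

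Normalizing the coefficients in (2) gives the weight vectors. No integer program is needed.

## 4 EXAMPLES

### 4.1 THREE DERIVED COVARIATES

The constant 20 in Theorem 2.2 is not optimized, and with it the theorem improves on $2rd$ only for $r>800$. The saving itself begins much earlier. Three separate applications of (1) need $6d$ inputs, whereas recycling needs only $5d$.

**Proposition 4.1.** *Let $\rho>5$ be fixed and $p\ge\rho d$. Any three fixed directions are realizable with probability tending to one as $d\to\infty$.*

### 4.2 POLYNOMIAL LOADINGS

**Proposition 4.2.** *Let $\mathbf b_i=(1,i,\dots,i^{d-1})^T$, and let all $r$ directions equal $\mathbf e_d=(0,\dots,0,1)^T$.*

*(a) If $d$ is even, realizability implies $\left|\sum_i\varepsilon_i\right|\le p-rd$.*

*(b) If $r$ and $\rho<r+1$ are fixed and $p\le\rho d$, the probability of realizability tends to zero as $d\to\infty$.*

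By (a), for fixed even $d$ neither the order $r^{-1/2}$ of the relative slack nor the order $t^2/p$ of the exponent in Theorem 2.2(a) can be improved. By (b), Theorem 2.3(b) requires $r$ to be large even when $d$ is large.

## 5 CONCLUSION

We located the amount of redundancy at which convex, disjointly supported weights stop restricting an additive index model. The threshold is asymptotically $p=rd$, the value given by counting dimensions. Nonnegativity costs a factor of two for one derived covariate and asymptotically nothing for many.

We have not determined the worst-case second-order term when $d$ grows. For fixed directions, our upper bound has order $d\sqrt r$, while our examples require order $d$ and order $\sqrt{rd}$. In particular, we do not know whether $(r+1)d+o(d)$ inputs always suffice for fixed $r$. Our results also concern exact redundancy, and a quantitative version for noisy inputs remains open.

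## APPENDIX A: PROOF OF THEOREM 2.2

### A.1 Preliminary results

We first compute the law of one selection. The calculation is related to the counting of facets crossed by a line in Wagner and Welzl (2001). What matters here is the conditional law of the unused marks.

**Lemma A.1.** *In the setting of Sec. 3.1, let $|I|=n$, and let the $\omega_i$ be independent and uniform on intervals $J_i$ of length $L$. Then:*

*(i) Almost surely exactly one pair $(S,k)$ is selected.*

*(ii) The pair is uniformly distributed and independent of $\tau$, and $\tau/L\sim\mathrm{Beta}(d,n-d+1)$.*

*(iii) Given $(S,k,\tau)$, the marks $\omega_i$ with $i\notin S$ are independent and uniform on the intervals shortened as in Step 2.2.*

*Proof.* Almost surely all $2n$ arrival times are distinct. Suppose that $(S,k)$ is selected. The signed vectors having positive inner product with $\mathbf y$ are $s_k\mathbf b_k$, for which the product is $1/\lambda_k$, and the vectors $\sigma_i\mathbf b_i$. None of these arrives before $\tau$. Since $\mathbf y^T\mathbf u=1$, it follows from (2) that $\tau$ is the first time at which $\mathbf u$ lies in the cone of arrived vectors.

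Any other selected pair $(S',k')$ therefore has the same time and the same last arrival $s_k\mathbf b_k$. Applying $\mathbf y$ to its representation (2) gives $1\le\lambda'_k/\lambda_k$, with equality only if $\mathbf y^T\mathbf b_i=0$ for all $i\in S'\setminus\{k\}$. Exchanging the two pairs shows that equality holds. General position then gives $S'=S$. Thus at most one pair is selected.

Each arrival time is uniform on $(0,L)$, and conditions 1–3 involve each mark once. Hence

$$\mathbb P\big((S,k)\text{ is selected},\ \tau/L\in dx\big)=x^{d-1}(1-x)^{n-d}\,dx .$$

The integral is $1/\big(d\binom nd\big)$, the reciprocal of the number of pairs. This proves (i) and (ii). Given $\tau$, the only restriction on a mark with $i\notin S$ is condition 3, which proves (iii). □

Next we show that a random spanned hyperplane splits any fixed weighting almost evenly. This is a weighted variant of the balance of random hyperplane splits proved by Devroye and King (2011). Like them we use the upper bound theorem (McMullen, 1970), here combined with sampling in the manner of Clarkson and Shor (1989). That theorem states that a $D$-dimensional polytope with at most $D+m$ vertices has at most

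$$\binom{\lfloor D/2\rfloor+m}{m}+\binom{\lceil D/2\rceil-1+m}{m}\le2\binom{\lfloor D/2\rfloor+m}{m}\tag{3}$$

facets.

**Lemma A.2.** *Let $|I|=n\ge4d$ and fix $\psi_i\in[-1,1]$ for $i\in I$. Let $(S,k)$ be a uniform pair, let $\mathbf y=\mathbf y(S,k)\ne0$ be orthogonal to the $\mathbf b_i$ with $i\in S\setminus\{k\}$, and let $\zeta$ be an independent fair sign. Then $X=\zeta\sum_{i\in I\setminus S}\psi_i\operatorname{sign}(\mathbf y^T\mathbf b_i)$ satisfies*

$$\mathbb E\,e^{\theta X}\le\exp(C\theta^2n^2/d)\qquad\text{for all }\theta\in\mathbb R .$$

*Proof.* Put $D=d-1$, $N=n-D$ and $R=S\setminus\{k\}$. The set $R$ is a uniform $D$-subset of $I$, and

$$X_R=\Big|\sum_{i\in I\setminus R}\psi_i\operatorname{sign}(\mathbf y^T\mathbf b_i)\Big|\le N$$

depends only on $R$. We claim that

$$\mathbb P(X_R\ge\delta N)\le3e^{-\delta^2d/22},\qquad0<\delta\le1.\tag{4}$$

Let $m=\lfloor\delta d/8\rfloor$. If $m=0$, the right side exceeds one, so assume $m\ge1$. Draw independent signs $\xi_i$ with means $\psi_i$, and a uniform $m$-subset $M$ of $I\setminus R$. Let $F$ be the event that the vectors $\xi_i\mathbf b_i$, $i\in M$, all lie strictly on the same side of $\mathbf y^\perp$.

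*Lower bound on $\mathbb P(F)$.* Fix $R$ with $X_R\ge\delta N$. For one of the two sides, the probabilities that $\xi_i\mathbf b_i$ lies on that side sum over $i\in I\setminus R$ to at least $(1+\delta)N/2$. Draw the elements of $M$ one at a time. Whatever the earlier draws were, the next lands on that side with probability at least

$$\frac{1+\delta}2-\frac mN\ge\frac{1+3\delta/4}{2}\ge\frac{e^{\delta/2}}2 .$$

Therefore $\mathbb P(F)\ge2^{-m}e^{m\delta/2}\,\mathbb P(X_R\ge\delta N)$.

*Upper bound on $\mathbb P(F)$.* Condition on $R\cup M$ and on the signs $\xi_i$. Then $R$ is a uniform $D$-subset of a set of size $D+m$. If $F$ holds for some choice of $R$, the $D+m$ signed vectors generate a pointed cone over a $D$-dimensional polytope, and each such choice spans a different facet. By (3),

$$\mathbb P(F)\le2\prod_{l=1}^m\frac{D/2+l}{D+l}=2^{1-m}\prod_{l=1}^m\Big(1+\frac l{D+l}\Big)\le2^{1-m}e^{m^2/d}.$$

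Comparing the two bounds and using $\delta d/8-1\le m\le\delta d/8$, we obtain

$$\mathbb P(X_R\ge\delta N)\le2e^{-3m\delta/8}\le2e^{3/8}e^{-3\delta^2d/64},$$

which implies (4).

Finally, $|X|\le X_R+1$ and $1\le n/\sqrt d$. Thus $X$ is a symmetric variable with sub-Gaussian tails at scale $n/\sqrt d$. The standard equivalence between tail and moment generating function bounds (Vershynin, 2018, Proposition 2.5.2) completes the proof. □

We can now analyze an epoch.

**Lemma A.3.** *Suppose that an epoch starts with $n\ge4d$ inputs whose signs are independent and fair. Let $\mathcal H=(\zeta_j,S_j,k_j,\tau_j)_{j\le K}$ be its history.*

*(i) Almost surely, each output set realizes its direction.*

*(ii) Given $\mathcal H$ and the set of retained inputs, the signs of the retained inputs are independent and fair.*

*(iii) The number $Q$ of discarded inputs satisfies $\mathbb P(Q>3d\sqrt K+t)\le Ce^{-ct^2/n}$ for all $t\ge0$.*

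*Proof.* Let $I_j$ be the set remaining after round $j$. By induction using Lemma A.1, given the first $j$ rounds, the marks in $I_j$ are independent and uniform on their current intervals. These intervals have common length $L_j=2-\tau_1-\dots-\tau_j$.

*Parts (i) and (ii).* There is nothing to prove if $T\ge1$, so assume $T<1$. For $i\in S_j$, the vector $s_i\mathbf b_i$ arrived by time $\tau_j$ in round $j$. This forces $s_i\omega_i\ge1-T>0$, so $s_i=\varepsilon_i$. Hence (2) is a positive combination of the actual loadings, proving (i).

For $i\in I_K$, the final interval is $(-1+H_i^-,\,1-H_i^+)$, where

$$H_i^++H_i^-=T,\qquad H_i^+-H_i^-=\sum_j\tau_j\sigma_{ji}.$$

Input $i$ is retained exactly when $|\omega_i|<1-\max(H_i^+,H_i^-)$. This condition is symmetric in $\omega_i$, which proves (ii). It also shows that, given $\mathcal H$, the inputs in $I_K$ are discarded independently, with probabilities $\pi_i=|H_i^+-H_i^-|/(2-T)$.

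*Law of the times.* We now drop the assumption $T<1$. By Lemma A.1(ii), the ratios $\tau_j/L_{j-1}\sim\mathrm{Beta}(d,n-jd+1)$ are independent of each other and of the whole sequence $(\zeta_j,S_j,k_j)_j$. They are thus independent of all the $\sigma_{ji}$. The stick-breaking representation of the Dirichlet distribution lets us write

$$(\tau_1,\dots,\tau_K,\,2-T)=\frac{2\,(G_1,\dots,G_K,\,G_0)}{G_0+G_1+\dots+G_K}.$$

Here $G_1,\dots,G_K\sim\mathrm{Gamma}(d)$ and $G_0\sim\mathrm{Gamma}(n-Kd+1)$ are independent of each other and of that sequence. We have $T<1$ exactly when $G_1+\dots+G_K<G_0$, and then

$$\pi_i=\frac1{G_0}\Big|\sum_{j=1}^KG_j\sigma_{ji}\Big|.\tag{5}$$

Everything so far holds for any $K$ with $Kd\le n$.

*Part (iii).* Since $Q\le n$, we may assume $t\le n$. As $Kd\le n/4$, Chernoff's bound gives $G_1+\dots+G_K<n/2<G_0$ except with probability $2e^{-cn}$. On this event $T<1$ and $\sum_i\pi_i\le2(Y_1+Y_2)/n$, where

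$$Y_1=d\sum_{i\in I_K}\Big|\sum_j\sigma_{ji}\Big|,\qquad Y_2=\sum_{i\in I_K}\Big|\sum_j(G_j-d)\sigma_{ji}\Big|.$$

To bound $Y_2$, condition on $(\zeta_j,S_j,k_j)_j$. Each inner sum is a signed sum of $Kd$ independent centered exponential variables. Each of these has moment generating function at most $e^{\theta^2}$ for $|\theta|\le1/2$. Jensen's inequality over $i$ gives $\mathbb E\,e^{\theta Y_2/n}\le2e^{\theta^2n/4}$ for $0\le\theta\le1/2$. Taking $\theta=t/(2n)$ yields

$$\mathbb P(Y_2>nt)\le2e^{-t^2/(4n)}.$$

To bound $Y_1$, put $W_{ji}=\sigma_{1i}+\dots+\sigma_{ji}$ and

$$\phi(w)=\sqrt{w^2+K},\qquad\Phi_j=\sum_{i\in I_j}\phi(W_{ji}).$$

Since $\phi\ge0$ and $\phi''\le1/\sqrt K$, Taylor's formula gives

$$\Phi_j\le\Phi_{j-1}+X_j+\frac n{2\sqrt K},\qquad X_j=\sum_{i\in I_j}\phi'(W_{j-1,i})\,\sigma_{ji}.$$

As $\Phi_0=n\sqrt K$, it follows that

$$Y_1\le d\,\Phi_K\le\tfrac32nd\sqrt K+d\sum_jX_j .$$

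Condition on the first $j-1$ rounds. The weights $\phi'(W_{j-1,i})$ are then fixed numbers in $[-1,1]$, and $|I_{j-1}|\ge(3K+1)d\ge4d$. The pair $(S_j,k_j)$ is uniform and independent of $\zeta_j$. For a given pair, reversing $\zeta_j$ reverses every $\sigma_{ji}$. Lemma A.2 therefore applies to $X_j$. Iterating over $j$ gives $\mathbb E\exp(\theta\sum_jX_j)\le\exp(CK\theta^2n^2/d)$, so

$$\mathbb P\Big(d\sum_jX_j>nt\Big)\le e^{-ct^2/(Kd)}\le e^{-ct^2/n}.$$

Outside these exceptional events, $\sum_i\pi_i\le3d\sqrt K+4t$. Given $\mathcal H$ with $T<1$, Hoeffding's inequality shows that $Q\le\sum_i\pi_i+t$ except with probability $e^{-2t^2/n}$. Replacing $t$ by $t/5$ proves (iii). □

### A.2 Proof of Theorem 2.2

*Reduction to generic directions.* For each sign vector, the non-realizable tuples form an open set, because finitely generated cones are closed. There are finitely many sign vectors. Hence any tuple has a generic perturbation that is non-realizable whenever the original is, and it suffices to treat generic tuples.

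*Part (a).* Run Algorithm 1. Let $n_l,K_l,Q_l$ refer to epoch $l=0,1,\dots$, and let $n_{l+1}$ be the number of inputs that it retains. By Lemma A.3(ii), that lemma applies to each epoch conditionally on the earlier ones.

We have $n_l-n_{l+1}\ge K_ld\ge n_l/8$. Consequently $n_l\le\gamma^{4l}p$ with $\gamma=(7/8)^{1/4}$, and

$$\sum_l3d\sqrt{K_l}\le3\sqrt{8d}\sum_l\frac{n_l-n_{l+1}}{\sqrt{n_l}}\le6\sqrt{8pd}<17\sqrt{pd}.$$

By enlarging $C$, we may assume $t^2\ge p$. Put $t_l=(1-\gamma)\gamma^lt$, so that $\sum_lt_l=t$. The probability that $Q_l>3d\sqrt{K_l}+t_l$ in some epoch is at most

$$\sum_{l\ge0}C\exp\big(-c(1-\gamma)^2\gamma^{-2l}t^2/p\big)\le C'e^{-c't^2/p},$$

with absolute constants $C',c'>0$. Otherwise at most $17\sqrt{pd}+t$ inputs are discarded. Fewer than $4d$ remain at the end, and $4d\le2\sqrt{pd}$ because the hypothesis implies $p\ge4d$. The output sets therefore cover at least $p-19\sqrt{pd}-t\ge rd$ inputs. There are thus at least $r$ of them, and the first $r$ realize $\mathbf u_1,\dots,\mathbf u_r$.

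*Part (b).* Choose numbers $\beta_i$ so that the vectors $(\mathbf b_i,\beta_i)$ are in general position in $\mathbb R^{d+1}$. This is possible because each relevant determinant is a nonzero linear form in the $\beta_i$. Apply (a) in dimension $d+1$, with every direction equal to $\mathbf e_{d+1}$.

By Carathéodory's theorem, we obtain $r$ disjoint sets of size at most $d+1$, each carrying a nontrivial relation $\sum_i\lambda_i\mathbf a_i=0$ with $\lambda_i\ge0$. General position forces each relation to have $d+1$ positive coefficients. Any vector in $\mathbb R^d$ is a linear combination of these $d+1$ loadings, and adding a large multiple of the relation makes all coefficients positive. □

### A.3 Tightness: proof of Proposition 4.2

The vector $\mathbf e_d$ is generic, by the Vandermonde determinant in the first $d-1$ coordinates. For a $d$-set $S$, the divided difference formula gives

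$$\mathbf e_d=\sum_{i\in S}\frac{\mathbf b_i}{\prod_{l\in S\setminus\{i\}}(i-l)},$$

and these coefficients alternate in sign. By Carathéodory's theorem, realizability requires $r$ disjoint alternating subsequences of $(\varepsilon_1,\dots,\varepsilon_p)$, each of length $d$. Call their indices *used*. If $d$ is even, the used signs sum to zero, which proves (a).

For (b), the partial sums of an alternating sequence stay in $\{0,1\}$ or in $\{-1,0\}$. After a shift, the running sum $X_i$ of all used signs therefore stays in $\{0,\dots,r\}$. Define a second walk by $Z_0=0$ and $Z_i=Z_{i-1}+\varepsilon_i$ if this value is in $\{0,\dots,r\}$. Otherwise set $Z_i=Z_{i-1}$ and call $i$ *blocked*.

The distance $|X_i-Z_i|$ starts at most $r$. It decreases by one at a used blocked index, increases by at most one at an unused unblocked index, and is otherwise unchanged. The number $B$ of blocked indices thus satisfies $B\le r+p-rd$.

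The Markov chain $Z$ is irreducible with uniform stationary distribution, so $B/p\to1/(r+1)$ in probability. If $p\le\rho d$ with $\rho<r+1$, then $1-rd/p\le1-r/\rho<1/(r+1)$. Hence the inequality for $B$ fails with probability tending to one. □

### A.4 Proof of Proposition 4.1

We may assume that $p=\lceil\rho d\rceil$ and that the directions are generic. Run a single epoch with $K=2$. All limits below are in probability. We have $G_1/d\to1$, $G_2/d\to1$ and $G_0/d\to\rho-2>2$. Thus $T<1$ with probability tending to one, and the first two directions are realized.

Note that $|\sigma_{1i}+\sigma_{2i}|=1+\sigma_{1i}\sigma_{2i}$. Since $|I_1|\ge4d$, Lemma A.2 with $\psi_i=\sigma_{1i}$ gives $\sum_{i\in I_2}\sigma_{1i}\sigma_{2i}=o(d)$. By (5) and Hoeffding's inequality, $d+o(d)$ inputs are discarded. This leaves $(\rho-3)d+o(d)$ inputs with independent fair signs. Since $\rho-3>2$, formula (1) shows that they positively span $\mathbb R^d$ with probability tending to one. They then realize the third direction. □

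## APPENDIX B: PROOFS OF THEOREMS 2.3 AND 2.5

### B.1 Proof of Theorem 2.3

If $p<rd$, one of any $r$ disjoint supports has fewer than $d$ elements. The corresponding direction lies in one of finitely many proper subspaces, which proves (a).

For (b), we may assume $p=\lceil(1+\eta)rd\rceil\le2rd$.

*First case: $d\ge4/\eta$.* With $t=\eta rd/4$,

$$r(d+1)+20\sqrt{p(d+1)}+t\le\big(1+\eta/2+40/\sqrt r\big)rd\le p$$

for large $r$. Theorem 2.2(b) gives the result.

*Second case: $d<4/\eta$.* Put $\beta=\eta/16$. By Theorem 2.2(a), there is an integer $q=q(\eta)$ such that any fixed $m=\lfloor(1+\eta/4)qd\rfloor$ inputs realize any fixed $q$ directions with probability at least $1-\beta$. Form $g=\lfloor p/m\rfloor$ disjoint blocks of $m$ inputs.

The hyperplanes spanned by $d-1$ of the $\mathbf b_i$ cut $\mathbb R^d$ into at most $(2p)^{d^2}$ open cells. The boundary of any cone generated by vectors $\pm\mathbf b_i$ lies in these hyperplanes. If such a cone meets a cell, it therefore contains the closure of that cell.

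Fix a representative of each cell. The blocks are independent, so Hoeffding's inequality and a union bound show that every $q$-tuple of representatives is realized by at least $(1-2\beta)g$ blocks, except with probability

$$(2p)^{qd^2}e^{-2\beta^2g}.$$

Since $d,q,m$ are bounded in terms of $\eta$, this is at most $e^{-c_\eta rd}$ for large $r$. Outside this event, every $q$-tuple of directions is realized by that many blocks, because the closed cells cover $\mathbb R^d$.

Split any $r$ directions into $\lceil r/q\rceil$ tuples of length $q$, padding the last one if necessary. Since $(1-2\beta)(1+\eta)>1+\eta/4$, we have $(1-2\beta)g\ge\lceil r/q\rceil$ for large $r$. We can therefore assign the tuples one at a time to distinct blocks that realize them. □

### B.2 Proof of Theorem 2.5

We use a standard fact about ridge functions (cf. Diaconis and Shahshahani, 1984).

**Lemma B.1.** *Let $\mathbf u_1,\dots,\mathbf u_m$ be pairwise non-parallel directions and let $g_1,\dots,g_m$ be continuous. If $\sum_lg_l(\mathbf u_l^T\mathbf z)$ is constant on $\mathbb R^d$, then each $g_l$ is a polynomial.*

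*Proof.* Absorb the constant into $g_1$. For $l\ge2$, choose $\mathbf z_l$ with $\mathbf u_l^T\mathbf z_l=0$ and $\mathbf u_1^T\mathbf z_l=1$. Taking differences with steps $h\mathbf z_2,\dots,h\mathbf z_m$ removes all terms but the first. The $(m-1)$th difference of $g_1$ thus vanishes for every step $h$. By Fréchet's theorem, a continuous function with this property is a polynomial. The same argument applies to each $g_l$. □

*Part (a).* Put $\mathbf u_j=\mathbf A^T\mathbf v_j$. Suppose that $U\subseteq[p]$ has at most $d-1$ elements and does not contain $S_j$. By general position, some $\mathbf a_i$ with $i\in S_j$ lies outside $\operatorname{span}(\mathbf a_l:l\in U)$. Hence, for almost all weights,

$$\mathbf u_j\in\operatorname{span}(\mathbf a_l:l\in U)\quad\Longrightarrow\quad U\supseteq S_j\ \text{ or }\ |U|\ge d\tag{6}$$

for all $j$ and $U$. In particular, the $\mathbf u_j$ are nonzero and pairwise non-parallel.

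Let another SDRAM, with weights $\mathbf w_1,\dots,\mathbf w_{r'}$, define the same function of $\mathbf z$. Subtract the two models, drop constant terms, and merge terms with parallel directions. Since $f_j$ is not a polynomial, Lemma B.1 shows that $\mathbf u_j$ is parallel to some nonzero $\mathbf A^T\mathbf w_{k(j)}$. The indices $k(j)$ are distinct.

By (6), the support of $\mathbf w_{k(j)}$ has at least $|S_j|$ elements, with equality only if it is $S_j$. These supports are disjoint and $\sum_j|S_j|=p$, so equality holds for every $j$. No input remains for a further component, so $r'=r$. Finally, the loadings in $S_j$ are linearly independent. Thus $\mathbf w_{k(j)}$ is proportional to $\mathbf v_j$, and (C2) makes them equal.

*Part (b).* For large $r$, Theorem 2.3(b) applies with $r+1$ and $\eta/2$ in place of $r$ and $\eta$. On its event, take any SDRAM with directions $\mathbf u_j=\mathbf A^T\mathbf v_j$, and realize $(\mathbf u_1,\dots,\mathbf u_r,\mathbf u_1)$ by weights $\mathbf w_1,\dots,\mathbf w_{r+1}$. After rescaling the arguments of the transfer functions, both $\{\mathbf w_1,\mathbf w_2,\dots,\mathbf w_r\}$ and $\{\mathbf w_{r+1},\mathbf w_2,\dots,\mathbf w_r\}$ represent the given function. These sets differ, because all $r+1$ supports are disjoint and nonempty. □
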